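# Mean detection under independent heavy-tailed noise is, up to constants, Gaussian detection of a compressed signal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider testing a zero mean against an arbitrary set $\Theta\subseteq\mathbb R^p$ from $m$ observations. The noise entries are independent with unit variance. Their unknown distributions have either a bounded $\alpha$-th moment, $\alpha\ge2$, or sub-Weibull tails of order $\alpha\le2$, with a tail constant above a threshold depending on $\alpha$. We prove that, at every error level below $1/2$, the minimax sample complexity is within a constant factor of that of the Gaussian problem with alternative $\psi(\Theta)$. The map $\psi$ acts on each coordinate and is the identity on $[-1,1]$. It grows like $\sqrt{\log|x|}$ for polynomial tails and like $|x|^{\alpha/2}$ for sub-Weibull tails. The constants depend only on the noise class.

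The corresponding comparison of testing errors holds for all $m\ge2$. Among these classes, it holds for $m=1$ exactly when the tails are polynomial with $\alpha\ge4$. The upper bounds come from a sum-of-squares statistic whose reciprocal is controlled by a supermartingale. Under the same noise assumptions, we characterise up to constants the testing of single and multiple change points with arbitrary nested sets of jumps, allowing segments as short as two observations. For alternatives in the Euclidean unit ball, Gaussian sample complexity is attainable under martingale difference noise with bounded conditional covariance.

## 1 Introduction

This paper concerns the cost of heavy tails in the model
$$X=\theta+E\in\mathbb R^{p\times n},\tag{1}$$
whose columns $X_t=\theta_t+E_t$ are the observations. Unless stated otherwise, the entries of $E$ are independent. Each has its own unknown distribution in a class $\mathcal Q$.

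Li, Chen, Wang and Yu (2023) studied this model when $\theta$ has a single sparse change point. They found that the cost of heavy tails depends on the sparsity, on the existence of a fourth moment, and on the distance of the change from the boundary. Their tests are tailored to each regime. We ask whether one rule gives the cost for every alternative, whatever its structure. We use their noise classes.

**Definition 1 (Noise classes).** For $\alpha\ge2$, the class $\mathcal P_{\alpha,K}$ contains the laws of variables $\xi$ with $\mathbb E\xi=0$, $\mathbb E\xi^2=1$ and $\mathbb E|\xi|^\alpha\le K^\alpha$. For $0<\alpha\le2$, the class $\mathcal G_{\alpha,K}$ is obtained by replacing the last condition with $\mathbb E\exp(|\xi/K|^\alpha)\le2$. We write $\mathcal N=\{N(0,1)\}$.

The basic problem has $m$ observations with a common mean $\mu$, and a nonempty set $\Theta\subseteq\mathbb R^p$:
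$$\mathrm H_0:\mu=0\qquad\text{vs.}\qquad\mathrm H_1:\mu\in\Theta.\tag{2}$$

**Definition 2 (Minimax testing error).** The worst case error of a $[0,1]$-valued test is its largest Type I error plus its largest Type II error, over all permitted means and noise laws. For problem (2), its infimum over tests is denoted by $\mathcal R_{\mathcal Q}(\Theta,m)$. We put $\overline{\mathcal R}=\mathcal R\wedge\frac12$.

**Definition 3 (Capacity).** For nonempty $\Gamma\subseteq\mathbb R^p$, let
$$\operatorname{cap}(\Gamma)=\Big\{\inf_\pi\ \mathbb E\exp\langle\gamma,\gamma'\rangle\Big\}^{-1},$$
where $\pi$ ranges over finitely supported probability measures on $\Gamma$, and $\gamma,\gamma'$ are independent draws from $\pi$. The expectation is called the energy of $\pi$. We set $\operatorname{cap}(\emptyset)=0$.

### 1.1 Main results and outline

To each noise class we attach an odd function $\psi$, with $\psi(x)=x$ on $[0,1]$, and an integer $m_{\mathcal Q}$. The function acts entrywise on vectors and matrices.

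| Class $\mathcal Q$ | $\psi(x)$ for $x>1$ | $m_{\mathcal Q}$ |
|---|---|---|
| $\mathcal P_{\alpha,K}$, $2\le\alpha<4$ | $\sqrt{1+2\log x}$ | 2 |
| $\mathcal P_{\alpha,K}$, $\alpha\ge4$ | $\sqrt{1+2\log x}$ | 1 |
| $\mathcal G_{\alpha,K}$ | $x^{\alpha/2}$ | 2 |
| $\mathcal N$ | $x$ | 1 |

As in Li et al. (2023), the lower bounds require $K\ge K_\alpha$ for a constant $K_\alpha$ depending only on $\alpha$. We assume this throughout. The upper bounds do not use it.

**Theorem 1.** *For each class in the table there are constants $c,C>0$, depending only on the class, such that for all $p\ge1$, all nonempty $\Theta\subseteq\mathbb R^p$ and all $m\ge m_{\mathcal Q}$,*
$$\operatorname{cap}\big(C\sqrt m\,\psi(\Theta)\big)\wedge\tfrac12\ \le\ \mathcal R_{\mathcal Q}(\Theta,m)\ \le\ \operatorname{cap}\big(c\sqrt m\,\psi(\Theta)\big)\tag{3}$$
*and*
$$\overline{\mathcal R}_{\mathcal N}\big(C\psi(\Theta),m\big)\ \le\ \overline{\mathcal R}_{\mathcal Q}(\Theta,m)\ \le\ \overline{\mathcal R}_{\mathcal N}\big(c\psi(\Theta),m\big).\tag{4}$$

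Let $m^*_{\mathcal Q}(\Theta,\varepsilon)$ be the least sample size at which the minimax error is at most $\varepsilon$. Multiplying a Gaussian signal by $\lambda$ has the same effect as multiplying the sample size by $\lambda^2$. Thus (4) gives
$$m^*_{\mathcal Q}(\Theta,\varepsilon)\asymp m^*_{\mathcal N}\big(\psi(\Theta),\varepsilon\big)$$
uniformly in $p$, $\Theta$ and $\varepsilon\in(0,1/2)$. No convexity, symmetry or sparsity of $\Theta$ is needed.

In particular, heavy tails cost only a constant factor when $\Theta\subseteq[-1,1]^p$. For such sets, four moments suffice with one observation, and two moments suffice with two observations. The fourth moment transition of Li et al. (2023) is therefore part of a law that covers every detection problem.

Section 2 constructs the test. Section 3 gives the upper and lower bounds behind Theorem 1, and shows that $m_{\mathcal Q}$ cannot be lowered. Section 4 treats change points and Section 5 treats dependent noise. All proofs are in the Appendices.

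### 1.2 Relation to existing literature

The closest results under heavy tails concern particular alternatives. Comminges et al. (2021) and Li et al. (2023) treat sparse vectors, and Tang et al. (2026) treat Euclidean separation in the presence of contamination. Marteau and Sapatinas (2016) study sequence models under weak assumptions on the noise. In estimation, Lugosi and Mendelson (2019) showed that a finite covariance suffices for Gaussian accuracy. We know of no earlier characterisation of heavy-tailed detection for general sets.

Under Gaussian noise, the energy in Definition 3 is the second moment of a mixture likelihood ratio. Its use in lower bounds is classical (Ingster and Suslina, 2003; Addario-Berry et al., 2010). Theorem 2 of the recent preprint arXiv:2612.47594 compares the smallest energy of a set of Gaussian shifts with the Hellinger affinity, through a Gaussian reverse Hölder inequality. This is in substance the case $\mathcal Q=\mathcal N$ of (3), and we claim no novelty for that case. For the other classes, both hypotheses contain an unknown distribution for every entry, and the noise need not have a density.

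Kunisky (2024) compares low-degree parts of second moments across known noise channels, for bounded and sufficiently dilute priors. Our comparisons of kernels are related to his. Here the signals may be unbounded, and we construct a test that matches the lower bound. The pattern of proving a one-step negative moment inequality and then tensorising it comes from reverse hypercontractivity (Borell, 1982; Mossel, Oleszkiewicz and Sen, 2013).

In Section 4, the pairing of observations and the mixture over dyadic scales follow Liu, Gao and Samworth (2021) and Gao, Han and Zhang (2020). Local tests on a multiscale grid were used by Pilliat, Carpentier and Verzelen (2023).

### 1.3 Notation

We write $[N]=\{1,\dots,N\}$, and $A\preceq B$ when $B-A$ is positive semidefinite. Inner products of matrices and tensors are entrywise, and $\|\cdot\|$ is the associated norm. All priors are finitely supported. In an expectation over a prior, a prime marks an independent copy. Constants in $\asymp$ and $\gtrsim$ depend only on the noise class.

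Each $\psi$ is increasing and concave on $[0,\infty)$. Hence, for all real $x,y$ and all $\lambda\ge1$,
$$|\psi(x)|\le|x|,\qquad|\psi(x+y)|\le|\psi(x)|+|\psi(y)|,\qquad|\psi(\lambda x)|\le\lambda|\psi(x)|.\tag{5}$$

## 2 A sum-of-squares test

A multilinear form in independent observations has a mean that does not depend on the noise law. Its null variance is also easy to bound. Its variance under the alternative, however, can be far larger than its squared mean. We therefore square the form, add weighted squares of all its partial derivatives, and bound a negative moment of the result.

For $i\in[N]$, let $W_i\in\mathbb R^d$ and a positive definite matrix $\Omega_i\in\mathbb R^{d\times d}$ be statistics adapted to a filtration $(\mathcal F_i)$. Write $\mathbb E_{i-1}$ for expectation given $\mathcal F_{i-1}$. We require two conditions, almost surely and for each $i$.

**(N)** Under every null law, $\mathbb E_{i-1}W_i=0$ and $\mathbb E_{i-1}(W_iW_i^\top+\Omega_i)\preceq I_d$.

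**(A)** Under every alternative law $P$, the vector $\nu_i(P)=\mathbb E_{i-1}W_i$ is nonrandom, $\Omega_i\succeq64W_iW_i^\top$, and
$$64\,\mathbb E_{i-1}\big[\langle z,W_i\rangle^2\big]\ \mathbb E_{i-1}\big[(z^\top\Omega_iz)^{-1}\big]\le1\qquad\text{for all }z\ne0.$$

Put $b_i(P)=(1,\nu_i(P))\in\mathbb R^{1+d}$ and $b(P)=b_1(P)\otimes\dots\otimes b_N(P)$. Let $f$ be the point of smallest norm in the closed convex hull of the vectors $b(P)$. Then
$$J:=\|f\|^2=\inf_\pi\ \mathbb E\prod_{i=1}^N\big\{1+\langle\nu_i(P),\nu_i(P')\rangle\big\},\tag{6}$$
where $\pi$ ranges over priors on the alternative laws. The first coordinate of $f$ is one, so $J\ge1$. With $F=f/\|f\|$, define
$$M_i=\begin{pmatrix}1&W_i^\top\\W_i&W_iW_i^\top+\Omega_i\end{pmatrix},\qquad V=\big\langle F,(M_1\otimes\dots\otimes M_N)F\big\rangle,\qquad\phi=1\wedge\frac V{2\sqrt J}.\tag{7}$$

**Proposition 2.** *Assume (N) and (A). Then $\mathbb EV\le1$ under every null law, and $\mathbb EV^{-1}\le J^{-1}$ under every alternative law. The worst case error of $\phi$ is at most $J^{-1/2}$.*

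The bound loses no factor as $N$ grows, which is why our constants are free of the dimension.

## 3 Testing under heavy-tailed noise distributions

### 3.1 Finite moment distributions

The simplest choice takes $W_i$ proportional to the observations themselves.

**Proposition 3.** *Let $Y_i=\mu_i+\xi_i\in\mathbb R^d$ for $i\in[N]$, where $(\xi_i)$ is any martingale difference sequence with $\mathbb E_{i-1}\xi_i\xi_i^\top\preceq I_d$. Consider testing the zero sequence against a nonempty set $\mathcal M$ of nonrandom mean sequences. With $\delta=1/513$, take*
$$W_i=\sqrt\delta\,Y_i,\qquad\Omega_i=256\,\delta\,(I_d+Y_iY_i^\top).$$
*The test (7) has worst case error at most*
$$\Big\{\inf_{\pi\text{ on }\mathcal M}\ \mathbb E\prod_{i=1}^N\big(1+\delta\langle\mu_i,\mu_i'\rangle\big)\Big\}^{-1/2}.$$

Two observations of one coordinate contribute $(1+\delta\mu\mu')^2$ to this product. This factor has a linear and a quadratic term, and Lemma 14 shows that these two terms suffice to dominate the Gaussian kernel of the compressed signal. With four moments, a single entry $x$ supplies both terms through the pair $(x,x^2-1)$.

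**Theorem 4.** *Let $\mathcal Q=\mathcal P_{\alpha,K}$. The upper bound in (3) holds*

*(a) for $\alpha\ge2$ and $m\ge2$, with an absolute constant $c$ and a test that does not depend on $\alpha$ or $K$;*

*(b) for $\alpha\ge4$ and $m\ge1$, with $c$ depending only on $K$.*

*Both statements also hold when the noise is $\sqrt2E$.*

The last sentence is needed in Section 4, where the test is applied to differences of observations.

### 3.2 Sub-Weibull distributions

With lighter tails, a large entry is stronger evidence of a signal. For two observations $x_1,x_2$ of one coordinate, we take $W_i$ proportional to
$$\big(x_1,\ (x_1^2-1)\,g(x_2)\big),\qquad g(x)=\exp\{\kappa\psi(x)^2/8\},\qquad\kappa=(2K)^{-\alpha}.$$
The second component has null mean zero, whatever the law of $x_2$. Under the alternative its mean is nonnegative and grows exponentially in $\psi(\mu)^2$.

**Theorem 5.** *Let $\mathcal Q=\mathcal G_{\alpha,K}$. The upper bound in (3) holds for $m\ge2$, with $c$ depending only on $\alpha$ and $K$. It also holds when the noise is $\sqrt2E$.*

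### 3.3 Minimax optimality

One fixed noise distribution gives the matching lower bound for all alternatives.

**Theorem 6.** *Each class $\mathcal Q$ in the table contains a symmetric law with the following property. Suppose that the entries of $E$ are i.i.d. from this law, and let $\pi$ be any prior on $\mathbb R^{p\times n}$. Then every test of $\theta=0$ against the support of $\pi$ has worst case error at least*
$$\frac12\wedge\Big\{\mathbb E\exp\big(C_0^2\langle\psi(\theta),\psi(\theta')\rangle\big)\Big\}^{-1}.$$
*The constant $C_0$ depends only on $\alpha$, and equals one for $\mathcal N$.*

The values of $m_{\mathcal Q}$ in the table are the smallest possible.

**Proposition 7.** *If $m_{\mathcal Q}=2$, there are sets $\Theta_p\subseteq\mathbb R^p$ such that $\mathcal R_{\mathcal Q}(\Theta_p,1)\ge1/2$ for all large $p$, while $\operatorname{cap}(\lambda\psi(\Theta_p))\to0$ for every fixed $\lambda>0$.*

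Sub-Weibull laws have four moments, so Theorem 4(b) still applies to them when $m=1$. The second observation is needed to replace logarithmic compression by the milder power compression.

We next translate Theorem 1 from sample sizes to signal amplitudes.

**Corollary 8.** *Let $m\ge m_{\mathcal Q}$.*

*(a) For $\mathcal Q=\mathcal G_{\alpha,K}$, there is $L$ depending only on $\alpha$ and $K$ such that, for every nonempty $\Theta$,*
$$\operatorname{cap}\big(\sqrt m\,\psi(L\Theta)\big)\wedge\tfrac12\le\mathcal R_{\mathcal Q}(\Theta,m)\le\operatorname{cap}\big(\sqrt m\,\psi(\Theta/L)\big).$$

*(b) Let $\mathcal C$ be a nonempty subset of $\{-1,0,1\}^p\setminus\{0\}$ and let $\varepsilon\in(0,1/2)$. Put $a_{\mathcal Q}=\inf\{a>0:\mathcal R_{\mathcal Q}(a\mathcal C,m)\le\varepsilon\}$. Then*
$$a_{\mathcal G_{\alpha,K}}\asymp a_{\mathcal N}\vee a_{\mathcal N}^{2/\alpha},\qquad\log\big(1+a_{\mathcal P_{\alpha,K}}^2\big)\asymp a_{\mathcal N}^2.$$

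Part (b) transfers known Gaussian thresholds without further calculation. Examples are the matchings, spanning trees and cliques of Addario-Berry et al. (2010), and the submatrices of Knight and Chhor (2026).

## 4 Change point testing

We return to model (1) with $n\ge2$. The null hypothesis is now that all columns of $\theta$ are equal, with an unknown common value.

Let $\mathcal D=(\mathcal D_t)$ be a sequence of sets $\mathcal D_1\subseteq\dots\subseteq\mathcal D_{\lfloor n/2\rfloor}\subseteq\mathbb R^p$, the last of which is nonempty. The set $\mathcal D_t$ lists the jumps to be detected when the shorter adjacent segment has length $t$. We consider two alternatives.

* **Single change.** For some $\ell\in[n-1]$, the mean is constant on $[1,\ell]$ and on $(\ell,n]$, and $\theta_\ell-\theta_{\ell+1}\in\mathcal D_{\ell\wedge(n-\ell)}$.
* **Multiple changes.** For some $t$ and $\ell$ with $t\le\ell\le n-t$, the mean is constant on $(\ell-t,\ell]$ and on $(\ell,\ell+t]$, and $\theta_\ell-\theta_{\ell+1}\in\mathcal D_t$. Elsewhere the mean is unrestricted.

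Denote the minimax errors by $\mathcal R^{\rm single}_{\mathcal Q}(\mathcal D)$ and $\mathcal R^{\rm multi}_{\mathcal Q}(\mathcal D)$. The problem of Li et al. (2023) is the single change problem in which $\mathcal D_t$ consists of the $s$-sparse vectors $\Delta$ with $t(n-t)\|\Delta\|^2/n\ge\rho^2$.

Let $\mathcal T=\{\lfloor n/2^k\rfloor:1\le k\le\log_2n\}$, and define
$$S^{\rm single}(\lambda)=\sum_{t\in\mathcal T}\operatorname{cap}\big(\lambda\sqrt t\,\psi(\mathcal D_t)\big),\qquad S^{\rm multi}(\lambda)=\sum_{t\in\mathcal T}\frac nt\operatorname{cap}\big(\lambda\sqrt t\,\psi(\mathcal D_t)\big).$$

**Theorem 9.** *Let $\mathcal Q$ be a class in the table. If $m_{\mathcal Q}=2$, assume that $\mathcal D_1=\emptyset$. There are $c,C>0$, depending only on $\mathcal Q$, such that for $\#\in\{\mathrm{single},\mathrm{multi}\}$,*
$$S^\#(C)\wedge\tfrac12\ \le\ \overline{\mathcal R}^{\,\#}_{\mathcal Q}(\mathcal D)\ \le\ S^\#(c).$$

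When the segments have logarithmic length, compression has no effect beyond constants.

**Corollary 10.** *There is an absolute constant $C$ with the following property. Let $\varepsilon\in(0,1/4)$. Suppose that $\mathcal D_t=\emptyset$ for $t<C\log(p/\varepsilon)$ in the single change problem, or for $t<C\log(np/\varepsilon)$ in the multiple change problem. Then*
$$\mathcal R^\#_{\mathcal N}(\mathcal D)\le\varepsilon\quad\Longrightarrow\quad\mathcal R^\#_{\mathcal P_{2,1}}(C\mathcal D)\le2\varepsilon.$$

Thus two moments give the Gaussian rate for every structure of the jump, under this spacing condition. For sparse jumps, this is the rate of Liu et al. (2021), with no additional iterated logarithm. Section 6.4 of Li et al. (2023) obtains $s\{\log(ep/s)+\log\log(8n)\}$ under four moments and a different logarithmic spacing condition.

Theorem 9 also quantifies the effect of short segments. Take $p=1$ and $\mathcal D_t=\{|\Delta|\ge a_t\}$ for $t\ge2$, with $a_t$ nonincreasing and $\mathcal D_1=\emptyset$. By Lemma 15 and a one-point prior, the capacity of $\{|\gamma|\ge x\}$ lies between $e^{-x^2}$ and $2e^{-x^2}$. Up to the constant, multiple changes can therefore be tested with error $\varepsilon<1/2$ if and only if
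$$t\,\psi(a_t)^2\gtrsim\log\frac n{t\varepsilon}\qquad\text{for all }t\in\mathcal T\setminus\{1\}.$$
For polynomial tails and $t=o(\log n)$, this forces $ta_t^2/\log n\to\infty$. So a logarithmic spacing is necessary for the Gaussian rate. Li et al. (2023, Appendix B.1) gave a heuristic argument that some minimum spacing is needed.

## 5 Extensions to dependent noise

Proposition 3 uses only conditional moments, which gives two extensions.

**Theorem 11.** *Let $m\ge2$ in problem (2). The bounds (3) and (4) hold with absolute constants in each of the following settings.*

*(a) The entries of $E$, listed in a fixed order, form any martingale difference sequence with conditional variances at most one. The set $\Theta$ is arbitrary, and $\psi$ is the logarithmic map in the table.*

*(b) The columns of $E$ form any martingale difference sequence with conditional covariances at most $I_p$. The set $\Theta$ lies in the Euclidean unit ball, and $\psi$ is the identity.*

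In (b), the covariance bound is the only restriction on the dependence between coordinates.

## 6 Discussion

Up to constants in the sample size, independent heavy-tailed noise acts on a detection problem by compressing the large coordinates of the signal. Several questions remain.

**Exponents.** For polynomial tails and entries much larger than one, a constant multiplying $\psi$ changes the amplitude by a power. Theorem 1 therefore does not recover the exponent in the sparse rate $s(p/s)^{2/\alpha}$ of Li et al. (2023). We do not know such exponents for general sets.

**The excluded cases.** We have no general formula for one observation when $m_{\mathcal Q}=2$. The same is true for large signals under arbitrary spatial dependence.

**Computation.** The tensor $F$ in (7) has exponentially many coordinates. Our results concern statistical feasibility, and we make no claim of polynomial running time.

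## References

Addario-Berry, L., Broutin, N., Devroye, L. and Lugosi, G. (2010). On combinatorial testing problems. *Ann. Statist.* 38, 3063–3092.

arXiv:2612.47594. Adaptive minimax detection of heterogeneous Gaussian blocks. Preprint.

Borell, C. (1982). Positivity improving operators and hypercontractivity. *Math. Z.* 180, 225–234.

Comminges, L., Collier, O., Ndaoud, M. and Tsybakov, A. B. (2021). Adaptive robust estimation in sparse vector model. *Ann. Statist.* 49, 1347–1377.

Gao, C., Han, F. and Zhang, C.-H. (2020). On estimation of isotonic piecewise constant signals. *Ann. Statist.* 48, 629–654.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Knight, P. and Chhor, J. (2026). Minimax optimal submatrix detection: sharp non-asymptotic rates. arXiv:2605.09569.

Kunisky, D. (2024). Low coordinate degree algorithms I: universality of computational thresholds for hypothesis testing. arXiv:2403.07862.

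Li, M., Chen, Y., Wang, T. and Yu, Y. (2023). Robust mean change point testing in high-dimensional data with heavy tails. arXiv:2305.18987.

Liu, H., Gao, C. and Samworth, R. J. (2021). Minimax rates in sparse, high-dimensional change point detection. *Ann. Statist.* 49, 1081–1112.

Lugosi, G. and Mendelson, S. (2019). Sub-Gaussian estimators of the mean of a random vector. *Ann. Statist.* 47, 783–794.

Marteau, C. and Sapatinas, T. (2016). Minimax signal detection under weak noise assumptions. arXiv:1611.09008.

Mossel, E., Oleszkiewicz, K. and Sen, A. (2013). On reverse hypercontractivity. *Geom. Funct. Anal.* 23, 1062–1097.

Pilliat, E., Carpentier, A. and Verzelen, N. (2023). Optimal multiple change-point detection for high-dimensional data. *Electron. J. Stat.* 17. arXiv:2011.07818.

Tang, E. Y. N., Chen, Y., Li, M. and Yu, Y. (2026). Online change point detection under heavy-tailedness and contamination. arXiv:2606.09737.

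# Appendices

Appendix A proves the upper bounds. Appendix B proves the lower bounds, Theorem 1 and Corollary 8. Appendix C covers Sections 4 and 5. Appendix D contains four auxiliary lemmas, whose proofs use none of the earlier results.

For real kernels $k,\tilde k$ on a set $\mathcal X$, we write $k\lhd\tilde k$ if
$$\mathbb E\prod_{i=1}^Nk(x_i,x_i')\le\mathbb E\prod_{i=1}^N\tilde k(x_i,x_i')$$
for every $N$ and every prior on $\mathcal X^N$. This relation is transitive, and Lemma 13 gives two ways to verify it.

We also use the elementary inequality
$$\frac1{2(1+\xi^2)}\le\frac{1+(\mu+\xi)^2}{1+\mu^2}\le2(1+\xi^2),\qquad\mu,\xi\in\mathbb R.\tag{8}$$

## A Proofs of upper bound results

### A.1 Proof of Proposition 2

Each $M_i$ is positive definite, so $V>0$.

**Null term.** Condition (N) gives $\mathbb E_{i-1}M_i\preceq I_{1+d}$. Tensoring with a positive semidefinite matrix preserves this order. Conditioning successively for $i=N,\dots,1$ yields $\mathbb EV\le\|F\|^2=1$. Hence $\mathbb E\phi\le1/(2\sqrt J)$.

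**Alternative term.** Fix an alternative law $P$ and write $b_i=b_i(P)$. For $0\le k\le N$, put
$$V_k=\big\langle F,(M_1\otimes\dots\otimes M_k\otimes b_{k+1}b_{k+1}^\top\otimes\dots\otimes b_Nb_N^\top)F\big\rangle.$$
Then $V_N=V$. Since $f$ has the smallest norm in a closed convex set containing $b(P)$, we have $\langle f,b(P)\rangle\ge\|f\|^2$. Thus $V_0=\langle F,b(P)\rangle^2\ge J$. We claim that
$$\mathbb E_{k-1}V_k^{-1}\le V_{k-1}^{-1},\qquad k\in[N],\tag{9}$$
with the convention $1/0=\infty$.

As a function of its $k$-th tensor factor, $V_k$ is linear and is nonnegative on positive semidefinite matrices. There is therefore an $\mathcal F_{k-1}$-measurable positive semidefinite matrix $A$ such that
$$V_k=\operatorname{tr}(AM_k),\qquad V_{k-1}=b_k^\top Ab_k.$$
We work conditionally on $\mathcal F_{k-1}$ and may assume that $V_{k-1}>0$. Let $a=Ab_k/V_{k-1}$, and write $a=(a_0,z)$ with $z\in\mathbb R^d$. Then $\langle a,b_k\rangle=1$, and the Cauchy–Schwarz inequality gives $A\succeq V_{k-1}aa^\top$. With $Y=\langle z,W_k\rangle$ and $D=z^\top\Omega_kz$, it follows that
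$$\frac{V_k}{V_{k-1}}\ge a^\top M_ka=(1+Y-\mathbb E_{k-1}Y)^2+D.$$
If $z=0$, the right side equals one. Otherwise, condition (A) allows us to apply Lemma 12 under the conditional law. This proves (9), and hence $\mathbb EV^{-1}\le J^{-1}$.

Finally, $1-y/2\le1/(2y)$ for $y>0$. Taking $y=V/\sqrt J$ gives $1-\phi\le\sqrt J/(2V)$. Therefore $\mathbb E(1-\phi)\le1/(2\sqrt J)$. ∎

### A.2 Proof of Proposition 3

**Null term.** We have $\mathbb E_{i-1}W_i=0$ and $\mathbb E_{i-1}(W_iW_i^\top+\Omega_i)\preceq513\,\delta I_d=I_d$. So (N) holds.

**Alternative term.** Here $\nu_i=\sqrt\delta\,\mu_i$ and $\Omega_i\succeq64W_iW_i^\top$. For a unit vector $z$, put $y=\langle z,Y_i\rangle$ and $\bar y=\langle z,\mu_i\rangle$. Then $\mathbb E_{i-1}y^2\le1+\bar y^2$, and (8) gives $\mathbb E_{i-1}(1+y^2)^{-1}\le4/(1+\bar y^2)$. Consequently
$$64\,\mathbb E_{i-1}[\delta y^2]\ \mathbb E_{i-1}\big[\{256\,\delta(1+y^2)\}^{-1}\big]\le1.$$
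Thus (A) holds, and Proposition 2 applies. ∎

### A.3 Proofs of Theorems 4 and 5

We treat noise $\sigma E$ with known $\sigma^2\in\{1,2\}$. In each case we show that
$$J\ge\inf_{\pi\text{ on }\Theta}\mathbb E\exp\big\{c_1k\langle\psi(\mu),\psi(\mu')\rangle\big\}\tag{10}$$
for a constant $c_1>0$ and an integer $k\ge m/3$. Proposition 2 and Lemma 15(a) then bound the error by
$$\operatorname{cap}\big(\sqrt{c_1k}\,\psi(\Theta)\big)^{1/2}\le\operatorname{cap}\big(\sqrt{c_1m/6}\,\psi(\Theta)\big),$$
as required.

In the rest of this proof, $\mu$ denotes a single coordinate of the mean and $u=\psi(\mu)$. For the logarithmic map,
$$u^2e^{u^2/2}\le3\mu^2.\tag{11}$$
This is immediate for $|\mu|\le1$. For $|\mu|>1$, the left side is at most $e^{u^2}=e\mu^2$.

**Theorem 4(a).** Let $k=\lfloor m/2\rfloor$. Apply Proposition 3, with $d=1$, to the entries of the first $2k$ columns of $X/\sqrt2$. With $\delta_1=1/1026$, each pair of observations of a coordinate contributes $(1+\delta_1\mu\mu')^2$ to $J$. By Lemma 14 with $h=\mu^2$, by (11), and by Lemma 13(b),
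$$e^{c_1uu'}\ \lhd\ 1+\delta_1^2(\mu\mu'+\mu^2\mu'^2)\ \lhd\ (1+\delta_1\mu\mu')^2$$
for $c_1=\delta_1^2/7$. This proves (10).

**Theorem 5.** Split the first $2k$ entries of each row into $k=\lfloor m/2\rfloor$ pairs. For one pair, write $x_j=\mu+\zeta_j$ for $j=1,2$. With $g$ and $\kappa$ as in Section 3.2, put
$$T=\big(x_1,(x_1^2-\sigma^2)g(x_2)\big),\qquad w=4(1+x_1^2)^2g(x_2)^8.$$
Since $g\ge1$, we have $\|T\|^2\le4(1+x_1^2)^2g(x_2)^2\le w$.

There is a constant $B_0\ge1$, depending only on the class, with $\mathbb E(1+\zeta_j^2)^2\le B_0$. Since $\psi(x)^2\le|x|^\alpha$, we also have $\mathbb Ee^{\kappa\psi(\zeta_j)^2}\le2$. By (5),
$$\tfrac12u^2-\psi(\zeta_2)^2\le\psi(x_2)^2\le2u^2+2\psi(\zeta_2)^2.$$
These bounds, with Jensen's inequality for the third assertion, give
$$\mathbb Eg(x_2)^2\le2e^{\kappa u^2/2},\qquad\mathbb Eg(x_2)^{-8}\le2e^{-\kappa u^2/2},\qquad\mathbb Eg(x_2)\ge\tfrac12e^{\kappa u^2/16}.\tag{12}$$
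By (8), $\mathbb E(1+x_1^2)^{\pm2}\le4B_0(1+\mu^2)^{\pm2}$. Put $B=64B_0^2$. The independence of $x_1$ and $x_2$ yields
$$\mathbb E\|T\|^2\ \mathbb Ew^{-1}\le B\quad\text{for every }\mu,\qquad\quad\mathbb Ew\le B\quad\text{for }\mu=0.\tag{13}$$
For each of the $pk$ independent pairs, set
$$W=\sqrt\delta\,T,\qquad\Omega=64B\delta\,wI_2,\qquad\delta=1/(65B^2).$$

*Null term.* We have $\mathbb EW=0$. By (13), $\mathbb E(WW^\top+\Omega)\preceq\delta(1+64B)BI_2\preceq I_2$. So (N) holds.

*Alternative term.* Condition (A) follows from $\|T\|^2\le w$ and (13). Moreover, $\mathbb ET=(\mu,h)$ with $h=\mu^2\,\mathbb Eg(x_2)$. The value of $h$ depends on the noise law. By $g\ge1$ and (12), it always satisfies
$$h\ge\mu^2,\qquad2h\ge u^2e^{\kappa u^2/16}.$$
Each pair contributes $1+\delta(\mu\mu'+hh')$ to (6). Lemma 14 with $\eta=\kappa/16$ now gives (10).

**Theorem 4(b).** Repeat the preceding argument with $g\equiv1$. The variable $x_2$ is then not needed, so each entry is its own block and $k=m$. The bounds (13) use only (8) and the fourth moment. Now $h=\mu^2$, and (11) allows us to apply Lemma 14 with $\eta=1/2$. ∎

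## B Proofs of lower bound results and their consequences

### B.1 Proof of Theorem 6

Let $L$ be the likelihood ratio of a mixture of alternatives with respect to a null law. Put $M=2\vee\mathbb E_0L^2$. For $x\ge0$ we have $x\wedge1\ge2x/M-x^2/M^2$. Every test therefore has worst case error at least
$$\mathbb E_0(L\wedge1)\ge1/M.\tag{14}$$
Under Gaussian noise, $\mathbb E_0L^2=\mathbb Ee^{\langle\theta,\theta'\rangle}$. This proves the theorem for $\mathcal N$.

For the other classes, let $U$ have density $q(x)$ proportional to $e^{-\alpha\psi(x)^2}$. In both cases $A:=\mathbb Ee^{\alpha\psi(U)^2/2}$ is finite. Let $G\sim N(0,1)$ be independent of $U$, and let $\omega^2=1+\mathbb EU^2$. Our noise variable is
$$\xi=(G+U)/\omega.$$
It is symmetric with unit variance. Since $A<\infty$, its law belongs to $\mathcal Q$ when $K_\alpha$ is large enough.

For an entry with mean $\mu$, put $u=\psi(\mu)$ and $r=\mu-u$. Give the statistician the pair
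$$(\omega u+G,\ \omega r+U).$$
The sum of its components is $\omega(\mu+\xi)$. A lower bound in this experiment is therefore a lower bound in the original one. For one entry, the null inner product of two likelihood ratios is
$$k(\mu,\mu')=e^{\omega^2uu'}k_U,\qquad k_U=\int\frac{q(x-\omega r)\,q(x-\omega r')}{q(x)}\,dx.$$

If $r=0$ or $r'=0$, then $k_U=1$. Otherwise $|u|,|u'|\ge1$, and by symmetry we may assume $|u|\le|u'|$. By (5), $|\psi(\omega r)|\le\omega|u|$ and $|\psi(\omega r')|\le\omega|u'|$. Using (5) again, together with $x^2-y^2\le2x|x-y|$ for $x,y\ge0$, we obtain
$$\begin{aligned}\psi(U+\omega r')^2-\psi(U+\omega r'-\omega r)^2&\le2\big(|\psi(U)|+\omega|u'|\big)\,\omega|u|\\&\le\tfrac12\psi(U)^2+4\omega^2|uu'|.\end{aligned}$$
Since $k_U=\mathbb E\{q(U+\omega r'-\omega r)/q(U+\omega r')\}$, this shows that $k_U\le Ae^{4\alpha\omega^2|uu'|}$.

Put $C_1=4\alpha\omega^2+\log(2A)$. In all cases, $0\le k_U\le\cosh(C_1uu')$. The two parts of Lemma 13 give
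$$k\ \lhd\ e^{\omega^2uu'}\cosh(C_1uu')\ \lhd\ e^{(\omega^2+C_1)uu'}.$$
Taking the product over all entries, we get $\mathbb E_0L^2\le\mathbb E\exp\{C_0^2\langle\psi(\theta),\psi(\theta')\rangle\}$ with $C_0^2=\omega^2+C_1$. Now apply (14). ∎

### B.2 Proof of Theorem 1

The lower bound in (3) is Theorem 6 for matrices with $m$ equal columns. For the heavy-tailed classes, the upper bound is given by Theorems 4 and 5.

For $\mathcal N$, sufficiency of the sample mean gives $\mathcal R_{\mathcal N}(\Theta,m)=\mathcal R_{\mathcal N}(\sqrt{m/2}\,\Theta,2)$. We have $N(0,1)\in\mathcal G_{2,2}$, and $\psi$ is the identity for that class. By Theorems 5 and 6, there is thus an absolute constant $c_0$ such that, for all $\Gamma$ and all $m\ge1$,
$$\operatorname{cap}(\sqrt m\,\Gamma)\wedge\tfrac12\le\mathcal R_{\mathcal N}(\Gamma,m)\le\operatorname{cap}(c_0\sqrt m\,\Gamma).\tag{15}$$
This completes (3).

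Apply the left inequality of (15) to $\Gamma=c\psi(\Theta)$, and the right inequality to $\Gamma=(C/c_0)\psi(\Theta)$. Combining them with (3) gives (4), after enlarging $C$ if necessary. ∎

### B.3 Proof of Proposition 7

Both constructions hide the signal in the null noise, an idea used by Comminges et al. (2021) and Li et al. (2023).

Let $\Theta(a,s)$ be the set of vectors in $\{0,\pm a\}^p$ with at least $s$ nonzero entries. For any prior on this set, let $O$ be the size of the intersection of the supports of two independent draws. Then $\mathbb EO=\sum_j\mathbb P(\mu(j)\ne0)^2\ge s^2/p$. By Lemma 13(b), $\cosh(\lambda^2uu')\lhd e^{\lambda^2uu'}$. Since $y^O\ge O(y-1)$ for $y\ge1$, we obtain
$$\operatorname{cap}\big(\lambda\psi(\Theta(a,s))\big)^{-1}\ge\frac{s^2}p\big\{\cosh(\lambda^2\psi(a)^2)-1\big\}.\tag{16}$$

**Polynomial tails with $2\le\alpha<4$.** Take $s=p$ and $a=(2p)^{1/\alpha-1/2}\le1$. The right side of (16) is at least $p\lambda^4a^4/2$, which tends to infinity.

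Let $R_1,R_2$ be independent random signs. Independently, let $H$ equal each of $\pm(2p)^{1/\alpha}$ with probability $1/(4p)$, and zero otherwise. Then $\mathbb EH^2=a^2$ and $\mathbb E|H|^\alpha=1$. Use the noise $\sqrt{1-a^2}R_1+aR_2$ under the null, and $\sqrt{1-a^2}R_1+H$ under the alternative. Both laws belong to $\mathcal P_{\alpha,2}$.

Draw the mean uniformly from $\{\pm a\}^p$. The two data vectors can be coupled to agree whenever all $p$ copies of $H$ vanish. This event has probability at least $1/2$, so the minimax error is at least $1/2$.

**Sub-Weibull tails.** For large $p$, take
$$a=(\tfrac14\log p)^{1/\alpha},\qquad\tau=\frac1{2\sqrt p},\qquad s=\frac{p\tau}{2a^2}.$$
The right side of (16) equals $\{\cosh(\lambda^2a^\alpha)-1\}/(16a^4)$, which tends to infinity.

Let $H$ equal each of $\pm a$ with probability $\tau/(2a^2)$, and zero otherwise. Then $\mathbb EH^2=\tau$ and $\mathbb Ee^{|H|^\alpha}\le2$. Use the noise $H+\sqrt{1-\tau}\,G$ under the null and $G$ under the alternative, where $G$ is an independent standard normal variable. Both laws belong to $\mathcal G_{\alpha,K}$ when $K_\alpha$ is large enough.

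Draw the coordinates of the mean as independent copies of $H$. The expected support size is $2s\to\infty$, so the mean lies in $\Theta(a,s)$ with probability tending to one. The total variation distance between the two data laws is at most that between $N(0,(1-\tau)I_p)$ and $N(0,I_p)$. The Kullback–Leibler divergence between these is at most $p\tau^2/2$, so Pinsker's inequality bounds the distance by $1/4$. The minimax error is therefore at least $3/4-o(1)$. ∎

### B.4 Proof of Corollary 8

(a) Fix $\lambda,\Lambda>0$. For $L\ge1$ and real $x$, put $u=\psi(x)$, $y=\psi(Lx)$ and $r=u-y/L$. If $|y|\le1$, then $r=0$. In general, $u$ and $y$ have the same sign and $|y|/L\le|u|\le L^{-\alpha/2}|y|$. Hence $|r|\le L^{-\alpha/2}|y|$.

Take $L$ so large that $2\Lambda/L^2\le\lambda/2$ and $2\Lambda L^{-\alpha}\le\log\cosh(\lambda/2)$. If $rr'\ne0$, then $|yy'|\ge1$. Convexity of $\log\cosh$ therefore gives $e^{2\Lambda rr'}\le\cosh(\lambda yy'/2)$. Also, the kernel $2yy'/L^2+2rr'-uu'=(y/L-r)(y'/L-r')$ is positive semidefinite. By Lemma 13,
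$$e^{\Lambda uu'}\ \lhd\ e^{\lambda yy'/2}e^{2\Lambda rr'}\ \lhd\ e^{\lambda yy'/2}\cosh(\lambda yy'/2)\ \lhd\ e^{\lambda yy'}.$$
Taking products over $mp$ entries gives, for all large $L$ and every $\Theta$,
$$\operatorname{cap}\big(\sqrt{\lambda m}\,\psi(L\Theta)\big)\le\operatorname{cap}\big(\sqrt{\Lambda m}\,\psi(\Theta)\big).$$
Apply this to $\Theta$ with $(\lambda,\Lambda)=(1,C^2)$, and to $\Theta/L$ with $(\lambda,\Lambda)=(c^2,1)$. The result follows from (3).

(b) We have $\psi(a\mathcal C)=\psi(a)\mathcal C$, and $\psi$ is an increasing bijection of $[0,\infty)$. Thus (4) gives $c\psi(a_{\mathcal Q})\le a_{\mathcal N}\le C\psi(a_{\mathcal Q})$. The formulas follow from the table. ∎

## C Proofs of results in Sections 4 and 5

### C.1 Proof of Theorem 9

**Upper bounds.** The difference of two independent noise entries is $\sqrt2$ times a variable in the same family of classes, with $K$ multiplied by a constant depending on $\alpha$. Suppose that we form $m\ge m_{\mathcal Q}$ differences from disjoint pairs of columns. By Theorems 4 and 5, or by (15) for $\mathcal N$, we can test a common mean of zero against a common mean in $\mathcal D_t$ with error at most
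$$\operatorname{cap}\big(c_1\sqrt m\,\psi(\mathcal D_t)\big),$$
where $c_1$ depends only on $\mathcal Q$.

We take the maximum of several such local tests, omitting scales with $\mathcal D_t=\emptyset$. Under the null, all differences have mean zero. If each alternative is covered by some local test, the worst case error of the maximum is at most the sum of the local errors.

For $t\in\mathcal T$, let $m_t=\lfloor t/2\rfloor+1$. The intervals $[m_t,t]$, $t\in\mathcal T$, cover $\{1,\dots,\lfloor n/2\rfloor\}$. The sets $\mathcal D_t$ are nested. So every alternative has, for some $t\in\mathcal T$, a jump in $\mathcal D_t$ with at least $m_t$ constant means on each side.

For a single change, use $X_i-X_{n+1-i}$ with $i\in[m_t]$. We have $m_t\ge t/2$, and $m_t\ge m_{\mathcal Q}$ whenever $\mathcal D_t\ne\emptyset$. Hence $\mathcal R^{\rm single}_{\mathcal Q}\le S^{\rm single}(c_1/\sqrt2)$.

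For multiple changes, put $d_t=\lceil m_t/2\rceil$ and $m_t'=m_t-d_t+1$. For each positive multiple $j$ of $d_t$ for which the indices lie in $[n]$, use
$$X_{j+1-i}-X_{j+d_t-1+i},\qquad i\in[m_t'].$$
If the jump is at $\ell$, choose $j$ with $j\le\ell<j+d_t$. The left indices then lie in $(\ell-m_t,\ell]$ and the right indices lie in $(\ell,\ell+m_t]$. So this local test covers the alternative.

There are at most $4n/t$ tests at scale $t$. Also $m_t'\ge t/4$, and $m_t'\ge m_{\mathcal Q}$ whenever $\mathcal D_t\ne\emptyset$. Hence $\mathcal R^{\rm multi}_{\mathcal Q}\le4S^{\rm multi}(c_1/2)$. If $S^{\rm multi}(c_1/4)\le1/2$, each capacity in that sum is at most $1/2$, and Lemma 15(a) gives $S^{\rm multi}(c_1/2)\le S^{\rm multi}(c_1/4)/8$. In every case, therefore, $\overline{\mathcal R}^{\,\rm multi}_{\mathcal Q}\le S^{\rm multi}(c_1/4)$.

**Lower bounds.** Write $\mathcal R$ for the minimax error in question. We may assume that $\mathcal R<1/2$, and we show that $S^\#(3C_0)\le\mathcal R$. Only scales with $\mathcal D_t\ne\emptyset$ need be considered.

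For each such $t\in\mathcal T$, choose a prior $\pi_t$ on $\mathcal D_t$. Let $\mathcal E_t$ be the energy of the law of $\gamma_t=C_0\sqrt t\,\psi(\Delta)$, where $\Delta\sim\pi_t$. By choice of $\pi_t$, the quantity $1/\mathcal E_t$ can be made arbitrarily close to
$$\beta_t:=\operatorname{cap}\big(C_0\sqrt t\,\psi(\mathcal D_t)\big).$$
The means $\theta_i=\Delta\,\mathbf 1\{i\le t\}$ belong to both alternatives. So Theorem 6 gives $\beta_t\le\mathcal R<1/2$.

*Single change.* Mix these priors with weights $w_t=1/(S'\mathcal E_t)$, where $S'=\sum_t1/\mathcal E_t$. Consider draws at scales $t=\lfloor n/2^k\rfloor$ and $t'=\lfloor n/2^{k'}\rfloor$. The exponent in Theorem 6 is $\varrho\langle\gamma_t,\gamma'_{t'}\rangle$, where
$$\varrho=\sqrt{\frac{t\wedge t'}{t\vee t'}}\le2^{-|k-k'|/2}.$$
Expanding the exponential and using the Cauchy–Schwarz inequality,
$$\mathbb Ee^{\varrho\langle\gamma_t,\gamma_{t'}'\rangle}-1=\sum_{j\ge1}\frac{\varrho^j}{j!}\big\langle\mathbb E\gamma_t^{\otimes j},\mathbb E\gamma_{t'}^{\otimes j}\big\rangle\le\varrho\sqrt{\mathcal E_t\mathcal E_{t'}}.$$
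Since $\sum_{j\in\mathbb Z}2^{-|j|/2}<6$, the expectation in Theorem 6 is at most
$$1+6\sum_tw_t^2\mathcal E_t=1+6/S'.$$
Hence $\mathcal R\ge S'/(S'+6)$, which gives $S'\le12\mathcal R$. Optimising the priors yields $\sum_t\beta_t\le12\mathcal R$. By Lemma 15(a),
$$S^{\rm single}(3C_0)\le\sum_t\beta_t^9\le2^{-8}\cdot12\mathcal R\le\mathcal R.$$

*Multiple changes.* Fix $t$ and let $N_t=\lfloor n/t\rfloor-1$, so that $N_t\ge n/(3t)$. Choose one of the intervals $((j-1)t,jt]$, $j\in[N_t]$, uniformly at random. Set the mean to $\Delta\sim\pi_t$ on that interval and to zero elsewhere. This mean belongs to the alternative, with $\ell=jt$.

The intervals are disjoint, so the expectation in Theorem 6 is at most $1+\mathcal E_t/N_t$. Thus $\mathcal E_t/N_t\ge1/\mathcal R-1\ge1/(2\mathcal R)$, and so $\beta_t\le6\mathcal Rt/n$. Since $\sum_{t\in\mathcal T}t\le n$,
$$S^{\rm multi}(3C_0)\le2^{-7}\sum_t\frac nt\,\beta_t^2\le2^{-7}\cdot36\,\mathcal R^2\le\mathcal R.\qquad∎$$

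### C.2 Proof of Corollary 10

Let $C_{\mathcal N}$ be the lower bound constant in Theorem 9 for $\mathcal N$, and let $c$ be the upper bound constant for $\mathcal P_{2,1}$. Take $C\ge C_{\mathcal N}/c$, large enough that the spacing condition forces $\mathcal D_1=\emptyset$.

A vector in $\psi(C\mathcal D_t)$ either belongs to $C\mathcal D_t$ or has an entry of absolute value above one. Lemma 15 gives
$$\operatorname{cap}\big(c\sqrt t\,\psi(C\mathcal D_t)\big)\le\operatorname{cap}\big(C_{\mathcal N}\sqrt t\,\mathcal D_t\big)+2pe^{-c^2t}.$$
Sum over the scales with $\mathcal D_t\ne\emptyset$, using weights $1$ or $n/t$ as appropriate. The first terms sum to at most $\varepsilon$, by the Gaussian lower bound in Theorem 9. The second terms sum to at most $\varepsilon$ by the spacing condition, once $C$ is large enough. Since $2\varepsilon<1/2$, the upper bound in Theorem 9 completes the proof. ∎

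### C.3 Proof of Theorem 11

The class in (a) contains the i.i.d. noise of Theorem 6 for $\mathcal P_{2,1}$, and the class in (b) contains Gaussian noise. This gives the lower bounds in (3).

The proof of Theorem 4(a) used only Proposition 3, so it also proves the upper bound in (a).

For (b), apply Proposition 3 with $d=p$ to the first $2\lfloor m/2\rfloor$ columns. On $\Theta$, the kernel $y=\langle\mu,\mu'\rangle/513$ is positive semidefinite and satisfies $|y|\le1$. Hence $0\le e^y\le1+y+y^2$. Lemma 13 gives
$$e^y\ \lhd\ 1+y+y^2\ \lhd\ (1+y)^2.$$
This proves (10) with $c_1=1/513$ and $k=\lfloor m/2\rfloor$, and hence the upper bound.

In both settings, (4) follows from (3) and (15) as before. ∎

## D Auxiliary results

**Lemma 12.** *Let $Y$ and $D>0$ be random variables with $v=\mathbb EY^2<\infty$. Suppose that $D\ge64Y^2$ and $64\,v\,\mathbb ED^{-1}\le1$. Then*
$$\mathbb E\frac1{(1+Y-\mathbb EY)^2+D}\le1.$$

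*Proof.* The claim is immediate if $v=0$ or $\mathbb ED^{-1}\le1$. We may therefore assume that $0<v<1/64$.

Put $Z=Y-\mathbb EY$ and $\Lambda=1-Z-v$. Apply the Cauchy–Schwarz inequality to the identity
$$1=\Lambda(1+Z)+\frac{1-\Lambda(1+Z)}{\sqrt D}\,\sqrt D.$$
Since $1-\Lambda(1+Z)=Z^2+v(1+Z)$, this gives
$$\frac1{(1+Z)^2+D}\le\Lambda^2+\frac{\{Z^2+v(1+Z)\}^2}D.$$

For the first term, $\mathbb E\Lambda^2=(1-v)^2+\mathbb EZ^2\le1-v+v/64$.

For the second term, use $Z^2\le2Y^2+2v$ and $|1+Z|\le(3+Z^2)/2$ to get $|Z^2+v(1+Z)|\le3Y^2+4v$. The expectation of the second term is thus at most
$$18\,\mathbb E(Y^4/D)+32v^2\,\mathbb ED^{-1}\le50v/64.$$
The total is at most $1-13v/64$. ∎

**Lemma 13.** *The relation $k\lhd\tilde k$ holds in each of the following cases:*

*(a) $|k|\le\tilde k$ pointwise;*

*(b) both $k$ and $\tilde k-k$ are positive semidefinite kernels.*

*Proof.* Part (a) is immediate. For (b), write $k_i=k(x_i,x_i')$ and $\tilde k_i=\tilde k(x_i,x_i')$. Then
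$$\prod_i\tilde k_i-\prod_ik_i=\sum_j\Big(\prod_{i<j}k_i\Big)(\tilde k_j-k_j)\Big(\prod_{i>j}\tilde k_i\Big).$$
By the Schur product theorem, this is a positive semidefinite kernel on $\mathcal X^N$. Its mean over two independent draws from the same prior is therefore nonnegative. ∎

When applying (b), we use the fact that a power series with nonnegative coefficients in a positive semidefinite kernel is again positive semidefinite.

**Lemma 14.** *Let $\eta>0$ and $\delta\in(0,1]$, and write $u=\psi(\mu)$. On the set of real pairs $(\mu,h)$ satisfying*
$$h\ge\mu^2,\qquad3h\ge u^2e^{\eta u^2},$$
*we have $e^{cuu'}\lhd1+\delta(\mu\mu'+hh')$, where $c=(2\eta)\wedge(\delta/7)$.*

*Proof.* We have $e^y\le1+y+y^2e^{|y|}/2$ for all real $y$, and $c|uu'|\le\eta(u^2+u'^2)$. Hence
$$0\le e^{cuu'}\le k_1:=1+cuu'+5chh'.$$
Put $r=\mu-u$ and
$$k_2:=1+2c\mu\mu'+2crr'+5chh'.$$
Both $k_1$ and $k_2-k_1=c(\mu+r)(\mu'+r')$ are positive semidefinite.

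We have $r=0$ when $|\mu|\le1$, and $|r|\le|\mu|$ always. So $|r|\le\mu^2\le h$. It follows that
$$0\le(1+c\mu\mu')^2\le1+2c\mu\mu'+3chh'\le k_2\le k_3:=1+2c\mu\mu'+7chh'.$$
Finally, both $k_3$ and $1+\delta(\mu\mu'+hh')-k_3$ are positive semidefinite. Applying parts (a), (b), (a) and (b) of Lemma 13 in turn gives
$$e^{cuu'}\ \lhd\ k_1\ \lhd\ k_2\ \lhd\ k_3\ \lhd\ 1+\delta(\mu\mu'+hh').\qquad∎$$

**Lemma 15.** *Capacity is monotone under inclusion and is at most one. Moreover:*

*(a) $\operatorname{cap}(\lambda\Gamma)\le\operatorname{cap}(\Gamma)^{\lambda^2}$ for $\lambda\ge1$;*

*(b) $\operatorname{cap}(\Gamma_1\cup\Gamma_2)\le\operatorname{cap}(\Gamma_1)+\operatorname{cap}(\Gamma_2)$;*

*(c) $\operatorname{cap}\{\gamma:\langle z,\gamma\rangle\ge x\}\le e^{-x^2}$ for every unit vector $z$ and every $x\ge0$.*

*Proof.* Monotonicity follows from the definition. By Jensen's inequality, $\mathbb Ee^{\langle\gamma,\gamma'\rangle}\ge e^{\|\mathbb E\gamma\|^2}$. This proves (c) and the bound by one. Jensen's inequality also gives $\mathbb Ee^{\lambda^2\langle\gamma,\gamma'\rangle}\ge(\mathbb Ee^{\langle\gamma,\gamma'\rangle})^{\lambda^2}$, which proves (a).

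For (b), we may assume that both sets are nonempty. Write a prior on the union as $w\pi_1+(1-w)\pi_2$, with $\pi_j$ supported on $\Gamma_j$. The kernel is nonnegative, so the energy is at least
$$\frac{w^2}{\operatorname{cap}(\Gamma_1)}+\frac{(1-w)^2}{\operatorname{cap}(\Gamma_2)}\ge\frac1{\operatorname{cap}(\Gamma_1)+\operatorname{cap}(\Gamma_2)}.\qquad∎$$
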